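\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{conj}{Conjecture}
\def\R{{\mathbb R}}
\def\T{{\mathbb S^1}}
\def\eps{\varepsilon}
\def\E{\mathcal E}
\DeclareMathOperator{\re}{Re}

\title{SENSORY INDUCED HALLUCINATIONS AT THE TURING THRESHOLD:\\
PATTERN SELECTION AND UNIVERSAL RINGS\\ FOR WEAK LOCALIZED STIMULI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the stationary response of an Amari-type model of the primary visual cortex to a weak, compactly supported stimulus, at or just below the threshold of spontaneous hallucinations. The field is posed on the whole plane. Its kernel is radial with a non-degenerate critical circle, and its sigmoid is odd with a non-zero cubic term. No symmetry is required of the stimulus. As the contrast $\eps$ and the distance to threshold tend to zero, a stimulus that excites the critical circle selects a spontaneous pattern, which is given by an explicit cubic equation in each direction. At threshold this pattern has size $(\eps/|\log\eps|)^{1/3}$. We then fix a small contrast at threshold and assume, as is generically true, that the Fourier transform of the stimulus has no zero on the critical circle. We prove that the output contains infinitely many nested rings. Their amplitude at distance $r$ is asymptotic to $c/r$, where $c$ is explicit and depends neither on the stimulus nor on its contrast.
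\end{abstract}

\section{Introduction}

Geometric hallucinations are classically explained by a Turing instability of the primary visual cortex V1 \cite{EC,BCGTW}. In the simplest model \cite{Amari}, the cortical activity $a$ on V1 $\simeq\R^2$ solves
\begin{equation}\label{NF}
\partial_t a=-a+\mu\,\omega*f(a)+I ,
\end{equation}
where $\omega$ is the interaction kernel, $f$ is a sigmoid and $I$ is the stimulus. For $I=0$ the rest state loses stability at a value $\mu_c$. A whole circle of wavevectors becomes critical there, so the spontaneous patterns form an infinite-dimensional space. Bifurcation theory makes this space finite-dimensional by imposing periodicity on a lattice.

The experiments of MacKay \cite{MacKay} and of Billock and Tsou \cite{BT} show that a stimulus can trigger such a pattern and decide its shape, even outside the stimulated region. Tamekue, Prandi and Chitour \cite{TPC} proposed to describe this through the map $\Psi$ sending $I$ to the stationary state of \eqref{NF}. They constructed $\Psi$ for $\mu<\mu_0=\|\omega\|_1^{-1}$ and stressed the role of localized information in the stimulus. This theory and its developments \cite{TPC2,TPC3,BP} remain strictly below $\mu_c$. There, the response is at most proportional to the contrast, and the illusory oscillations computed in \cite{TPC2,BP} fade exponentially. Near $\mu_c$, Nicks et al.\ \cite{Nicks} derived amplitude equations for a periodic, state-dependent forcing. As observed in \cite{TPC2}, that method does not apply to localized stimuli.

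This leaves open the question that links the two theories: which spontaneous pattern does a localized stimulus induce in a cortex on the verge of hallucinating, and how far does that pattern extend? We answer it for weak, compactly supported stimuli $\eps I$, under assumptions (A1)--(A2) of Section~\ref{s:model}. Let the critical wavenumber be $1$, and put $\delta=\mu_c/\mu-1\ge0$. Theorem~\ref{t:select} shows that, as $(\eps,\delta)\to0$, the output on compact sets is to leading order
\[
\int_\T g(\theta)e^{i\theta\cdot x}d\theta,\qquad\text{where}\qquad
4\pi\sqrt{\kappa\delta}\,g+16\pi^2\gamma|\log\eps|\,|g|^2g=\eps\hat I(\theta).
\]
Here $\kappa$ and $\gamma$ are constants of the kernel and of the sigmoid. The infinite-dimensional bifurcation problem thus splits into one scalar equation for each direction. The logarithm appears because planar monochromatic waves just fail to belong to $L^4$.

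Theorem~\ref{t:rings} is the main result. It concerns $\mu=\mu_c$, a stimulus with $\hat I\ne0$ on the critical circle, and a small but \emph{fixed} contrast. It states that
\[
\Psi(\eps I)(r\theta)=\sqrt{\frac\kappa\gamma}\;\frac{\cos(r+\varphi_\eps(\theta))}{r}+O(r^{-1-\eta}),\qquad r\to\infty ,
\]
for some $\eta>0$. However faint such a stimulus is, it induces rings through the whole plane. Their asymptotic amplitude is a constant of the cortex, and only their phase remembers the stimulus.

Several ingredients have precedents. For rotationally symmetric patterns, the amplitude equation that we obtain along each ray is classical \cite{PZM,Scheel,LS}. Localized impurities in stripes above threshold are studied in \cite{SW}. For monotone profiles, tails that forget their source appear in the Keller--Osserman bound \cite{Keller,Osserman} and in critical adsorption \cite{FdG}. Equation \eqref{NF} has no maximum principle, and our solutions oscillate and have no symmetry. We combine an amplitude equation with a weighted estimate of Agmon type \cite{Agmon} on the angular derivative, in a bootstrap inspired by modified scattering \cite{HN,IT}.

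\section{Neural fields up to the Turing threshold}\label{s:model}

We write $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$, $x=r\theta$ with $\theta\in\T$, and $\langle s\rangle=1+|s|$. A unit vector is identified with its angle, $J_n$ is the Bessel function, and $D=-i\nabla$. After choosing the unit of length, we assume the following.
\begin{itemize}
\item[(A1)] $\omega$ is a real radial Schwartz function. The maximum of $\hat\omega$ is positive and is attained exactly on $|\xi|=1$, with $\hat\omega''(1)<0$.
\item[(A2)] $f$ is smooth, odd and bounded, $0<f'(s)<1$ for $s\neq0$, and $f(s)=s-\gamma s^3+O(s^5)$ with $\gamma>0$.
\end{itemize}
The Mexican hat kernel and $f=\tanh$ used in \cite{TPC} satisfy these assumptions. We set
\[
\mu_c=1/\hat\omega(1),\qquad m=1-\mu_c\hat\omega\ge0,\qquad M=m(D),\qquad \kappa=m''(1)/2 .
\]
For $0<\mu\le\mu_c$, let $\delta=\mu_c/\mu-1$ and $Q(v)=(1+\delta)(f^{-1}(v)-v)$. Then $a$ is a stationary state of \eqref{NF} if and only if $v=f(a)$ solves
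\begin{equation}\label{SS}
(M+\delta)v+Q(v)=J,\qquad J=(1+\delta)I .
\end{equation}
By (A2), $vQ(v)\ge cv^4$ on $f(\R)$, and $Q'(v)\ge cv^2$ on each compact subset of $f(\R)$.

\begin{prop}\label{p:psi}
Let $0<\mu\le\mu_c$ and $I\in L^1\cap L^\infty$. Then \eqref{NF} has a unique bounded stationary state $\Psi_\mu(I)$. The function $v=f(\Psi_\mu(I))$ satisfies $\|v\|_4^3\le C\|I\|_{4/3}$, and $v\in L^2$ if $\mu<\mu_c$. If $I$ is supported in $\{r\le R\}$ with $R\ge1$, then
\begin{equation}\label{KO}
\int_{r>2R}v^4\le CR^{-2}.
\end{equation}
The constant $C$ depends only on $\omega$ and $f$.
\end{prop}

\begin{proof}
Let $\mu<\mu_c$ and $c_0=\mu\|\hat\omega\|_\infty$. The map $v\mapsto(f^{-1}+c_0\,\mathrm{id})^{-1}(I+\mu\omega*v+c_0v)$ contracts $L^2$ with ratio $(\mu/\mu_c+c_0)/(1+c_0)$. Its fixed point solves \eqref{SS}, and pairing \eqref{SS} with $v$ gives the $L^4$ bound. The functions $\omega*v$ are bounded together with all their derivatives. A subsequence therefore converges locally as $\mu\uparrow\mu_c$, and this gives a solution at $\mu_c$.

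Let $\zeta\ge0$ be smooth with $\nabla\zeta$ compactly supported, and put $\rho=\zeta(\cdot/R)^2$. Let $|u|\le2\|f\|_\infty$, and suppose that $u\in L^2$ or that $\zeta$ has compact support. Then
\[
\langle\rho^2u,Mu\rangle=\langle\rho u,M(\rho u)\rangle-\frac{\mu_c}2\iint\omega(x-x')(\rho(x)-\rho(x'))^2u(x)u(x')\,dx\,dx' .
\]
Moreover $\int|\omega(x-x')|(\rho(x)-\rho(x'))^2dx'\le C(R^{-2}\rho(x)+R^{-4})\langle x/R\rangle^{-4}$. Hence
\[
\langle\rho^2u,Mu\rangle\ge-CR^{-1}\Big(\int\rho^2u^4\Big)^{1/2}-CR^{-2}.
\]
First let $u$ be the difference of the functions $v$ associated with two bounded stationary states, and take $\zeta$ compactly supported and equal to $1$ on the unit disc. Pairing the difference of the equations with $\rho^2u$ gives $\int\rho^2u^4=O(R^{-2})$, so $u=0$. Next let $u=v$ and $\mu<\mu_c$, with $\zeta=0$ for $r\le1$ and $\zeta=1$ for $r\ge2$. This gives \eqref{KO}. Both bounds pass to $\mu_c$ by Fatou's lemma.
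\end{proof}

For $\mu<\mu_0$, $\Psi_\mu$ is the map of \cite{TPC}. An $L^2$ version for $\mu<\mu_c$ and balanced kernels is in \cite{TPC2}. By uniqueness, for a fixed Schwartz function $J$, the solution of \eqref{SS} converges in $C^\infty_{\rm loc}$ as $\delta\downarrow0$ to the solution for $\delta=0$.

\section{Theoretical results}

From now on $I\in L^\infty(\R^2)$ is real and has compact support, $\eps>0$ and $\delta\ge0$ are small, and
\[
\ell=|\log\eps|,\qquad t=\min\big\{\eps/\sqrt\delta,\ (\eps/\ell)^{1/3}\big\}.
\]
Note that $\eps=o(t)$ as $(\eps,\delta)\to0$. The letter $K$ denotes an arbitrarily large exponent. Implicit constants may depend on $\omega,f,I$ and $K$.

\subsection{A priori bounds}

We first regularize the stimulus. Let $a=\Psi_\mu(\eps I)$ and $\tilde a=a-\eps I=\mu\omega*f(a)$. Then $v=f(\tilde a)$ solves \eqref{SS} with source $J=\mu_c\,\omega*(f(a)-f(\tilde a))$. Proposition~\ref{p:psi} gives $\|a\|_\infty\lesssim\eps^{1/3}$, so $f(a)-f(\tilde a)=\eps I\,(1+O(\eps^{2/3}))$. Therefore
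\begin{equation}\label{J}
J/\eps\ \text{is bounded in the Schwartz space},\qquad \hat J=\eps\hat I+O(\eps^{5/3})\ \text{on }\T .
\end{equation}
We work with this $v$, and we put $b=\partial_\theta v$ and $V=Q'(v)$. Since $M$ commutes with rotations,
\begin{equation}\label{b}
(M+\delta+V)b=\partial_\theta J .
\end{equation}

\begin{lemma}\label{l:apriori}
If $J/\eps$ is bounded in the Schwartz space, the solution of \eqref{SS} satisfies
\[
\|v\|_\infty+\|\nabla v\|_\infty\lesssim t,\qquad \int(v^4+v^2b^2)\lesssim\eps t .
\]
If $\delta>0$, then moreover $b\in L^2$ and $\langle v,Mv\rangle\lesssim\eps t$.
\end{lemma}

\begin{proof}
By Fatou's lemma we may assume $\delta>0$. Put $t'=\|v\|_\infty$. Then $t'\lesssim\eps+\|\omega*v\|_\infty$ and
\[
\langle v,Mv\rangle+\delta\|v\|_2^2+\|v\|_4^4\lesssim\eps t'.
\]
Since $\int|\hat\omega|^2/(m+\delta)\lesssim\delta^{-1/2}$, the Cauchy--Schwarz inequality gives $t'\lesssim\eps+\delta^{-1/4}(\eps t')^{1/2}$. Thus $t'\lesssim\eps/\sqrt\delta$.

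Next let $R=\eps^{-1/10}$ and $h=J_0(r)^3\,1_{r<R}\big/\int_{r<R}J_0(r)^4dx$. The denominator is comparable to $\ell$. We have $\hat h=1$ on $\T$, $|\nabla\hat h|\lesssim R^{3/2}$ and $\|h\|_{4/3}\lesssim\ell^{-1/4}$. Splitting $\hat\omega=\hat\omega\hat h+\hat\omega(1-\hat h)$, we obtain
\[
t'\lesssim\eps+\ell^{-1/4}(\eps t')^{1/4}+R^{3/2}(\eps t')^{1/2}.
\]
Hence $t'\lesssim(\eps/\ell)^{1/3}$. The gradient bound follows from $f^{-1}(v)=\mu\omega*v+J/(1+\delta)$.

Let $d$ be the difference between $v$ and its rotation by an angle $\alpha$. Monotonicity of $Q$ gives $\delta\|d\|_2^2\lesssim\alpha^2\eps t$, so $b\in L^2$. Pairing \eqref{b} with $b$ gives $\int Vb^2\lesssim\eps t$, and $V=3\gamma v^2(1+o(1))$.
\end{proof}

\subsection{An amplitude equation along each ray}

Fix an even $\chi\in C_c^\infty(-\frac18,\frac18)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Let $\psi$ be its inverse Fourier transform. We write $z^\sharp=\chi(|D|-1)z$ and $z^\flat=z-z^\sharp$. By \eqref{SS},
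\begin{equation}\label{flat}
v^\flat=\frac{1-\chi(|D|-1)}{M+\delta}\,\big(J-Q(v)\big).
\end{equation}
The multiplier here is a constant plus a Schwartz function, uniformly in $\delta$.

Let $S\ge10^3$ be a parameter and $N=\lfloor S^{1/3}\rfloor$. We denote by $z_N$ the Fej\'er mean of $z$ in the angular variable, which multiplies the $n$th Fourier coefficient by $(1-|n|/N)_+$. For bounded $z$, $\theta\in\T$ and $s\in\R$, define two envelopes:
\begin{align*}
\E z(\theta,s)&=(2\pi)^{-2}\int\chi(k)\sqrt{1+k}\;\widehat{z_N}\big((1+k)\theta\big)e^{iks}dk,\\
\E_0z(\theta,s)&=(2\pi)^{-1/2}\int_0^\infty\psi(s-r)e^{-i(r-\pi/4)}\sqrt r\,z(r\theta)\,dr .
\end{align*}
The first is the pairing of the distribution $\hat z$ with a test function, and $|\E z|\lesssim(N\langle s\rangle)^C\|z\|_\infty$. For real $z$ we have $\E z(\theta,-s)=\overline{\E z(-\theta,s)}$, where $-\theta$ is the opposite vector. The second envelope does not depend on $S$.

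Put $A=\E v$. Choose $w$ on $\R$ such that $\hat w\in C_c^\infty$ is real and equals $\kappa k^2/m(1+k)$ near the support of $\chi$. Then $\int w=1$, and \eqref{SS} gives the exact equation
\begin{equation}\label{exact}
-\kappa A''+\delta\,w*A+w*\E Q(v)=w*\E J .
\end{equation}
Primes and convolutions refer to $s$. By \eqref{J}, $|\E J|\lesssim\eps\langle s\rangle^{-K}$. We will use the notation
\[
\mathcal OA=2\sqrt{2\pi}\,\re\big(Ae^{i(s-\pi/4)}\big),\qquad
[u]_p=\Big(\int_S^\infty\sup_\theta|u(\theta,s)|^p\,\frac{ds}s\Big)^{1/p}.
\]

\begin{lemma}\label{l:ray}
Let $t/S\le X\le1$ and $X^4\ge\int_{r>S/100}(v^4+v^2b^2)$. Put $\sigma=S^{-1/12}+\sqrt\delta+X$. With constants independent of $S$ and $X$,
\begin{gather}
[A]_4\lesssim X,\qquad[A-\E_0v]_4\lesssim\sigma X,\label{r1}\\
\big[\,s\,(w*\E Q(v))-6\pi\gamma|A|^2A\,\big]_{4/3}\lesssim\sigma X^3,\label{r2}\\
\|v-v_N\|_{L^4(r>S)}\lesssim N^{-1/2}X .\label{r3}
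\end{gather}
For $r\ge S$ we also have $|v^\flat|\lesssim X^3+S^{-K}$ and
\begin{equation}\label{r4}
\big|\sqrt r\,v^\sharp_N(r\theta)-\mathcal OA(\theta,r)\big|\lesssim S^{-1/6}\int\langle r-s\rangle^{-K}\sup_\T|A(\cdot,s)|\,ds .
\end{equation}
\end{lemma}

\begin{proof}
All the convolution kernels below decay rapidly. They act boundedly for the norms $[\cdot]_p$, provided that the lower limit of integration is slightly increased. The contribution of smaller radii is $O(tS^{-K})$, or $O(t^3S^{-K})$ for cubic terms, and it is negligible because $t\le XS$. We start at $S/100$ and make finitely many such increases without further mention.

\emph{Angular regularity.} We apply the Sobolev inequality on each circle to $v|v|$, and use $|p-q|^2\le2\big|p|p|-q|q|\big|$. This gives $[\sqrt r\,v]_4\lesssim X$ and
\[
|v(r\theta)-v(r\theta')|\lesssim|\theta-\theta'|^{1/4}\|vb(r\,\cdot)\|_{L^2(\T)}^{1/2}.
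\]
Averaging against the Fej\'er kernel yields
\begin{equation}\label{fejer}
[\sqrt r\,(v-v_N)]_4\lesssim N^{-1/4}X,\qquad[r^{3/2}(v^3-(v^3)_N)]_{4/3}\lesssim N^{-1/4}X^3 .
\end{equation}
In the same way, a rotation by $\alpha$ changes $v$ by $O(|\alpha|^{1/2}X)$ in $L^4(r>S)$, which gives \eqref{r3}. From $|v|\le|J|+\mu|\omega|*|v|$ we get $|v|\lesssim X$ in the exterior region. Then \eqref{flat} gives the pointwise bound on $v^\flat$, and also $[\sqrt r\,v^\flat]_4\lesssim\sigma X$.

\emph{Bessel asymptotics.} We use Hankel's expansion with its error bound \cite[\S10.17]{DLMF}:
\[
J_n(y)=\sqrt{2/(\pi y)}\;\re\big(e^{i(y-n\pi/2-\pi/4)}(1+R_n(y))\big),\qquad|R_n^{(j)}(y)|\lesssim_j(1+n^2)y^{-1-j},
\]
for $y\gtrsim1+n^2$. The bound on $R_n$ holds in the right half-plane, so the bounds on its derivatives follow from Cauchy's formula. On the $n$th angular coefficient of $z_N$, the operator $\E$ has the kernel
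\[
\frac{(-i)^n}{2\pi}\int\chi(k)\sqrt{1+k}\,J_n((1+k)r)e^{iks}dk
\]
with respect to $r\,dr$. Let $s\gtrsim S$ and $|n|\le N$. For $r\le s/2$ this kernel is $O(s^{-K})$, by Bessel's integral for $J_n$. For $r\ge s/2$, Hankel's expansion and integration by parts in $k$ show that it equals
\[
(2\pi r)^{-1/2}\big(e^{-i(r-\pi/4)}\psi(s-r)+O(N^2r^{-1}\langle s-r\rangle^{-K})\big).
\]
We sum over $n$ by the Cauchy--Schwarz inequality and use $N^{5/2}/S\le S^{-1/6}$:
\begin{equation}\label{forward}
|\E z-\E_0z_N|\lesssim S^{-1/6}\int_{s/2}^\infty\langle s-r\rangle^{-K}\sqrt r\,\sup_\T|z(r\,\cdot)|\,dr+s^{-K}\|z\|_\infty .
\end{equation}
Together with \eqref{fejer}, this proves \eqref{r1}.

Conversely, write $A=\sum A_n(s)e^{in\theta}$ and $D_s=-i\partial_s$. Fourier inversion and Hankel's expansion give
\[
\sqrt r\,v_N^\sharp(r\theta)=2\sqrt{2\pi}\,\re\Big(e^{i(r-\pi/4)}\sum_ne^{in\theta}\Big\{\big(1+R_n(r(1+D_s))\big)A_n\Big\}(r)\Big).
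\]
The spectrum of $A_n$ lies in the support of $\chi$. The term containing $R_n$ is therefore a convolution with a kernel $O(N^2r^{-1}\langle s\rangle^{-K})$. This proves \eqref{r4}, and consequently
\begin{equation}\label{osc}
[\sqrt r\,v-\mathcal OA]_4\lesssim\sigma X .
\end{equation}

\emph{The cubic term.} By \eqref{exact} and \eqref{forward}, $[A'']_4\lesssim(\delta+X^2)X+tS^{-K}$. We use
\[
|A'(s)|\le h^{-1}|A(s+h)-A(s)|+\int_s^{s+h}|A''|,\qquad h=\min\{S,(\sqrt\delta+X)^{-1}\},
\]
and obtain $[A']_4\lesssim\sigma X$. Since $Q(v)=\gamma v^3(1+O(\delta+X^2))$, estimates \eqref{fejer}, \eqref{forward} and \eqref{osc} show that
\[
s\,(w*\E Q(v))=\gamma(2\pi)^{-1/2}\,w*\psi*\big(e^{-i(s-\pi/4)}(\mathcal OA)^3\big)+O(\sigma X^3)
\]
in the norm $[\cdot]_{4/3}$. The function $e^{-i(s-\pi/4)}(\mathcal OA)^3$ equals $3(2\pi)^{3/2}|A|^2A$ plus terms with spectrum in $|k|\ge2-\frac38$. Convolution with $\psi$ annihilates the latter terms. Finally, $w*\psi$ has integral $1$, so removing it costs $O([A]_4^2[A']_4)$. This proves \eqref{r2}.
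\end{proof}

\subsection{The selected pattern}

\begin{theorem}\label{t:select}
Assume (A1)--(A2), and let $I\in L^\infty(\R^2)$ have compact support. For $\theta\in\T$, let $g(\theta)\in\mathbb C$ be the unique solution of
\begin{equation}\label{state}
4\pi\sqrt{\kappa\delta}\;g+16\pi^2\gamma|\log\eps|\,|g|^2g=\eps\hat I(\theta).
\end{equation}
As $(\eps,\delta)\to(0,0)$ with $\eps>0$ and $\delta\ge0$,
\[
\Psi_\mu(\eps I)(x)=\int_\T g(\theta)e^{i\theta\cdot x}d\theta+o(t)
\]
locally uniformly in $x$. In particular, locally uniformly,
\[
\Big(\frac{16\pi^2\gamma|\log\eps|}{\eps}\Big)^{1/3}\Psi_{\mu_c}(\eps I)(x)\longrightarrow\int_\T\frac{\hat I(\theta)}{|\hat I(\theta)|^{2/3}}\,e^{i\theta\cdot x}d\theta ,
\]
where the quotient is $0$ at the zeroes of $\hat I$.
\end{theorem}

\begin{proof}
Fix $S$. The terms $o(\cdot)$ below may depend on $S$ and are uniform in $\theta$. By Lemma~\ref{l:apriori}, we may apply Lemma~\ref{l:ray} with $X=C(\eps t)^{1/4}$. By symmetry it applies on $s<-S$ as well. Note that $X^3\lesssim\eps\ell^{-1/4}$. Plancherel's identity, followed by Fatou's lemma if $\delta=0$, gives $\|A'(\theta,\cdot)\|_2^2\le C_S\,\eps t$. With $A_\circ=A(\theta,0)$ we thus have
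\begin{equation}\label{const}
|A_\circ|\le C_St,\qquad|A(\theta,s)-A_\circ|\le C_S(\eps t|s|)^{1/2}.
\end{equation}
Let $R_0=t/\eps$ and $\Lambda=\min\{\sqrt{\kappa/\delta},R_0\ell\}$, so that $\Lambda\gtrsim R_0\to\infty$. We integrate \eqref{exact} against $\phi=e^{-|s|/\Lambda}$.

By \eqref{J}, the right-hand side gives $\eps\hat I(\theta)/2\pi+O(S^{-1/12}\eps)+o(\eps)$.

Replacing $w*A$ by $A$ costs at most $C\delta\|A'\|_2\Lambda^{1/2}\le C_S\sqrt\delta\,\eps$. The linear terms then give
\[
\frac{2\kappa}\Lambda A_\circ+\Big(\delta-\frac\kappa{\Lambda^2}\Big)\int A\phi=2\sqrt{\kappa\delta}\,A_\circ+o(\eps).
\]
Indeed, this is exact if $\Lambda=\sqrt{\kappa/\delta}$. Otherwise $\delta\le\kappa/\Lambda^2$, and every term is $o(\eps)$ by \eqref{const}.

In the nonlinear term, the range $|s|\le S$ contributes at most $C_St^3=o(\eps)$. By \eqref{r2} and H\"older's inequality, the rest equals
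\[
6\pi\gamma\int_{|s|>S}|A|^2A\,\phi\,\frac{ds}{|s|}+O(\sigma X^3\ell^{1/4}),
\]
and the error here is $O(\sigma\eps)$. The part of the integral where $|s|>R_0/\ell$ is $O(X^3(\log\ell)^{1/4})=o(\eps)$. On the remaining part, $A=A_\circ+o(t)$ and $\phi=1+o(1)$. Since $t^3\ell\le\eps$, the integral is
\[
2\log_+\!\Big(\frac{R_0}{S\ell}\Big)|A_\circ|^2A_\circ+o(\eps)=\frac43\,\ell\,|A_\circ|^2A_\circ+o(\eps).
\]
To see the last equality, note that $R_0\le\eps^{-2/3}$. Either $R_0\ge\eps^{-2/3}/\ell$, and the logarithm is $(\frac23+o(1))\ell$, or else $t^3\ell=o(\eps)$.

Thus $A_\circ$ solves \eqref{state} up to $O(S^{-1/12}\eps)+o(\eps)$. After putting $g=tz$ and dividing by $\eps$, the left side of \eqref{state} becomes $pz+q|z|^2z$, with $p,q\ge0$ and $p+q\gtrsim1$. Monotonicity of this map gives
\begin{equation}\label{Ag}
A(\theta,0)=g(\theta)+O(S^{-1/36}t)+o(t).
\end{equation}
By Fourier inversion and \eqref{const}, on compact sets,
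\[
v_N^\sharp(x)=\int_\T\big(\sqrt{1+D_s}\,A\big)(\theta,\theta\cdot x)e^{i\theta\cdot x}d\theta=\int_\T A(\theta,0)e^{i\theta\cdot x}d\theta+o(t).
\]
Moreover $|v-v_N|\lesssim t|x|N^{-1/2}$, while $v^\flat$ and $a-v$ are $O(\eps+t^3)=o(t)$. We conclude by letting $(\eps,\delta)\to0$ and then $S\to\infty$.
\end{proof}

\subsection{Universal rings}

At threshold, Lemma~\ref{l:ray} says that $\kappa A''\approx6\pi\gamma|A|^2A/s$. This equation has the solution $a_*s^{-1/2}$ with $a_*=\sqrt{\kappa/(8\pi\gamma)}$. However, the error allowed by Lemma~\ref{l:apriori} does not decay with the radius, and it eventually dominates that solution. To reach infinity we show that the rings already obtained damp the angular derivative, which then lets us continue them further.

\begin{theorem}\label{t:rings}
Assume (A1)--(A2). Let $I\in L^\infty(\R^2)$ have compact support, with $\hat I(\theta)\ne0$ for all $\theta\in\T$. There are $\eps_0,C,\eta>0$ with the following property. For each $0<\eps<\eps_0$ there is a continuous $\varphi_\eps:\T\to\R$ such that
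\[
\Big|\Psi_{\mu_c}(\eps I)(r\theta)-\sqrt{\frac\kappa\gamma}\,\frac{\cos(r+\varphi_\eps(\theta))}r\Big|\le Cr^{-1-\eta}\qquad(r\ge1/\eps,\ \theta\in\T).
\]
Outside a compact set, the zeroes of $\Psi_{\mu_c}(\eps I)$ form a nested sequence of smooth closed curves
\[
r=(k+\tfrac12)\pi-\varphi_\eps(\theta)+o(1),\qquad k\to\infty .
\]
Moreover $e^{i\varphi_\eps}\to e^{-i\pi/4}\hat I/|\hat I|$ uniformly as $\eps\to0$.
\end{theorem}

\begin{proof}
Here $\delta=0$ and $t=(\eps/\ell)^{1/3}$. Fix $\lambda=10^{-3}$ and $\beta=0.99$, and define
\[
S_0^{1+\lambda}=\frac t{\eps\ell},\qquad S_{j+1}=S_j^{1+8\lambda},\qquad Z_j=\{S_j^{1+7\lambda}\le r\le S_j^{1+19\lambda}\}.
\]
Consecutive zones $Z_j$ overlap in annuli whose ratio of radii is large. Let $N_j$ and $A_j$ correspond to $S=S_j$. All constants are independent of $j$ and $\eps$, and $o(1)$ refers to $\eps\to0$, uniformly in $j$. We prove by induction that
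\begin{equation}\label{H1}
\int_{r>S_j/100}(v^4+v^2b^2)\le S_j^{-2\beta},
\end{equation}
and that, for some $s_j\in[S_j,S_j^{1+\lambda}]$ and a fixed $C_0\ge2$,
\begin{equation}\label{H2}
\sqrt{s_j}\,\min_\T|A_j(\cdot,s_j)|\ge S_j^{-\lambda},\qquad\max_\T|A_j(\cdot,s_j)|\le C_0\min_\T|A_j(\cdot,s_j)| .
\end{equation}
We put $\varphi_j=\arg A_j(\cdot,s_j)-\pi/4$, modulo $2\pi$. Bernstein's inequality and \eqref{H2} give $|\varphi_j'|\lesssim N_j$.

\medskip\noindent\emph{Step 0: the case $j=0$.}
Since $\eps t\le\eps^{4/3}\le S_0^{-2}$, Lemma~\ref{l:apriori} gives \eqref{H1}. Let $A$ be the envelope for a fixed $S$. Applying \eqref{r1} twice, with $X=Ct\ell^{1/4}$, we get $[A_0-A]_4\lesssim(S^{-1/12}+o(1))t\ell^{1/4}$ on $s>S_0$. The interval $[S_0,S_0^{1+\lambda}]$ has logarithmic length comparable to $\ell$. On it, $A=g+O(S^{-1/36}t)+o(t)$ by \eqref{const} and \eqref{Ag}. Since $S$ is arbitrary, there is $s_0$ in this interval with
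\begin{equation}\label{start}
\sup_\T|A_0(\cdot,s_0)-g|=o(t).
\end{equation}
As $\hat I$ has no zero on $\T$, $|g|$ is comparable to $t$. Since $\sqrt{S_0}\,t=S_0^{-\lambda/2}/\ell$, \eqref{H2} follows, with $C_0$ depending only on $I$.

\medskip\noindent\emph{Step 1: rings in $Z_j$.}
Assume \eqref{H1} and \eqref{H2}, and write $S,N,A$ for $S_j,N_j,A_j$. Lemma~\ref{l:ray} applies with $X=S^{-\beta/2}$ and $\sigma\lesssim S^{-1/12}$. Hence
\[
\kappa A''=6\pi\gamma|A|^2A/s+\mathrm{err},\qquad\int_S^{2S^2}|\mathrm{err}|\,ds\lesssim\sigma X^3\log S\lesssim S^{-1.56}.
\]

We first describe positive solutions of the equation without error. In the variable $\tau=\log s$, the function $a_*s^{-1/2}B$ is such a solution when
\[
\ddot B-2\dot B+\tfrac34(1-B^2)B=0 .
\]
Because the cubic term is monotone, the comparison principle holds on half-lines for bounded $B\ge0$. For $c>0$, direct substitution shows that $(1+ce^{-\tau/2})^{-1/2}$ is a subsolution, and that $1+ce^{-\tau/4}$ and $2s/(s-s_j)$ are supersolutions. For each $B_0>0$ there is therefore a bounded solution on $s\ge s_j$, equal to $B_0$ at $s_j$. It is at most $4$ at $2s_j$, and
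\begin{equation}\label{barrier}
\big(1+B_0^{-2}(s/s_j)^{-1/2}\big)^{-1/2}\le B\le1+3(s/2s_j)^{-1/4}\qquad(s\ge2s_j).
\end{equation}

Fix $\theta$. Take $B_0=\sqrt{s_j}|A(\theta,s_j)|/a_*$ and $A_*=a_*e^{i(\varphi_j+\pi/4)}s^{-1/2}B$, so that $A_*(s_j)=A(\theta,s_j)$. The map $z\mapsto|z|^2z$ is monotone on $\mathbb C$. Hence
\[
\kappa|A-A_*|''\ge-|\mathrm{err}|
\]
in the sense of distributions. By \eqref{r1} and \eqref{barrier}, $|A-A_*|\lesssim X$ at some point of $[S^2,2S^2]$. The Green function of the interval from $s_j$ to that point is at most $s$. So $|A-A_*|\lesssim s(XS^{-2}+S^{-1.56})$ for $s_j\le s\le S^2$. With \eqref{H2} and \eqref{barrier}, this yields
\begin{equation}\label{envelope}
\sqrt s\,A_j(\theta,s)=a_*e^{i(\varphi_j(\theta)+\pi/4)}+O(S^{-\lambda/2}),\qquad S^{1+6\lambda}\le s\le S^{1+20\lambda}.
\end{equation}
We have $2\sqrt{2\pi}\,a_*=\sqrt{\kappa/\gamma}$. By \eqref{r4} and the bound on $v^\flat$,
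\begin{equation}\label{profile}
r\,v_{N_j}=\sqrt{\kappa/\gamma}\,\cos(r+\varphi_j(\theta))+O(S_j^{-\lambda/2})\qquad\text{in }Z_j .
\end{equation}

Lemma~\ref{l:ray} also applies at $S_{j+1}$ with the same $X$. Thus $[A_{j+1}-A_j]_4\lesssim S^{-0.57}$ on $s>S_{j+1}$. Choose $s_{j+1}\in[S_{j+1},2S_{j+1}]$ at which $\sup_\T|A_{j+1}-A_j|\lesssim S^{-0.57}$. Then \eqref{envelope} gives \eqref{H2} for $j+1$, and
\begin{equation}\label{phase}
|e^{i\varphi_{j+1}}-e^{i\varphi_j}|\lesssim S_j^{-\lambda/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the rings damp the angular derivative.}
Put $y=b^\sharp$ and $L=(\Delta+1)/2$. Let $y_r$ and $y_\perp$ be the radial and tangential components of $\nabla y$. By Lemma~\ref{l:apriori}, $|y|+|\nabla y|\lesssim t\langle x\rangle$. Let $R_1=4S_0^{1+7\lambda}$ and $R_1\le R_2\le S_j^{1+19\lambda}/4$. Let $\nu>0$ be a small constant, to be fixed in Step 3.

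Choose a smooth function $\vartheta(r)$ with values in $[0,\beta]$, supported in $[2R_1,R_2/2]$ and equal to $\beta$ on $[C_\nu R_1,R_2/C_\nu]$. These intervals may be empty. We require that $|r\vartheta'|\le\nu$ and that the higher derivatives in $\log r$ be bounded. Set $\rho=\exp\int_0^r\vartheta(s)\,ds/s$ and
\[
\mathcal K=\int\rho^2(Ly)^2,\qquad\mathcal V=\int\rho^2Vb^2,\qquad\mathcal H=\int_{R_1<r<R_2}\frac{\rho^2}{r^2}\,(y^2+|\nabla y|^2).
\]
We claim that
\begin{equation}\label{hardy}
\int\rho^2Vy^2\ge\big(\tfrac38\kappa-C\nu\big)\mathcal H-o(1)\mathcal K-CR_1^{-K}.
\end{equation}

Take a dyadic partition $\sum\zeta^2=1$, where $\zeta=\zeta_0(r/R)$, $R\in2^{\mathbb Z}$ and $\zeta_0$ is supported in $[\frac12,2]$. With the usual exponential bump function we have $|\zeta_0'|+|\zeta_0''|\le C_p\zeta_0^{1-1/p}$ for every $p$. Hence $|\zeta_0'|+|\zeta_0''|\lesssim R^\lambda\zeta_0+R^{-K}$. Consider one $\zeta$ whose support meets $\{R_1<r<R_2\}$. This support lies in some $Z_i$ with $i\le j$.

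Put $F=\zeta^2\rho^2/r^2$, $\mathbf e=\exp(2\sqrt{-1}\,(r+\varphi_i))$ and $P=\int F\mathbf ey^2$. Let $\simeq$ denote equality up to
\[
o(1)\int\big(F(y^2+|\nabla y|^2)+\zeta^2\rho^2(Ly)^2\big)+O(R^{-K}).
\]
We have $\Delta y=2Ly-y$ and $|\nabla\varphi_i|\lesssim N_i/R=o(1)$. Integration by parts gives
\[
\int F|\nabla y|^2\simeq\int Fy^2,\qquad\int F\mathbf e\,yy_r\simeq-\sqrt{-1}\,P,\qquad\int F\mathbf e|\nabla y|^2\simeq-P .
\]
Therefore $4P\simeq\int F\mathbf e\big((y+\sqrt{-1}\,y_r)^2-y_\perp^2\big)$, and the modulus of this integral is at most $\int F(y^2+|\nabla y|^2)$. Up to the same errors,
\begin{equation}\label{cos}
3\kappa\int F\cos^2(r+\varphi_i)\,y^2=\frac{3\kappa}2\Big(\int Fy^2+\re P\Big)\ge\frac{3\kappa}8\int F(y^2+|\nabla y|^2).
\end{equation}
By \eqref{profile},
\[
V\ge3\kappa(1-\nu)r^{-2}\cos^2(r+\varphi_i)-o(1)r^{-2}-C_\nu(v-v_{N_i})^2 .
\]

It remains to control the last term. The Stein--Tomas inequality \cite{Tomas} states that $\|\int_\T h(\theta)e^{i\theta\cdot x}d\theta\|_{L^6(\R^2)}\lesssim\|h\|_{L^2(\T)}$. We integrate it over radii near $1$ and use the Cauchy--Schwarz inequality. For the other frequencies we use the Sobolev inequality. This gives $\|z\|_6\lesssim R^{-1/2}(\|z\|_2+R\|Lz\|_2)$, and by interpolation $\|z\|_4\lesssim R^{-3/8}(\|z\|_2+R\|Lz\|_2)$. Taking $z=\zeta y$ and using \eqref{r3},
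\[
\int\zeta^2\rho^2(v-v_{N_i})^2y^2\lesssim S_i^{-\beta-1/3}R^{5/4+2\lambda}\int\big(F(y^2+|\nabla y|^2)+\zeta^2\rho^2(Ly)^2\big)+R^{-K}.
\]
The prefactor is $O(S_i^{-0.04})$, because $R\le S_i^{1.02}$. Combining this with \eqref{cos} and summing over $\zeta$ proves \eqref{hardy}.

\medskip\noindent\emph{Step 3: decay of the angular derivative.}
We show that
\begin{equation}\label{agmon}
\mathcal K+\mathcal V+\mathcal H\lesssim\eps^{4/3}.
\end{equation}
Keep $J$ and $\rho$ fixed, and consider first \eqref{SS} with a small $\delta>0$, so that $b\in L^2$. Let $W$ be the Fourier multiplier with symbol $\kappa\chi(|\xi|-1)(1-|\xi|^2)^2/(4m)$. This symbol is smooth, non-negative, compactly supported and equal to $1$ on $\T$. By \eqref{b}, $\kappa L^2y=W(\partial_\theta J-\delta b-Vb)$. Pairing with $\rho^2y$ gives
\[
\kappa\langle Ly,L(\rho^2y)\rangle+\langle Vb,W(\rho^2y)\rangle+\delta\langle b,W(\rho^2y)\rangle=O(\eps t).
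\]
The weight $\rho$ is constant outside a compact set, and $\langle b,Wy\rangle\ge0$. The lower limit of the third term as $\delta\to0$ is therefore non-negative.

For the second term, note that $\|\rho Vb\|_2\lesssim t\mathcal V^{1/2}$ and $\rho(x)\lesssim\langle x-x'\rangle\rho(x')$. We have
\begin{gather*}
\|\rho(b-y)\|_2\lesssim\eps+t\mathcal V^{1/2},\qquad\|\rho(W-1)y\|_2\lesssim\mathcal K^{1/2},\\
\|\rho^{-1}(W(\rho^2y)-\rho^2Wy)\|_2\lesssim\mathcal H^{1/2}+R_1^{-K}.
\end{gather*}
The first bound follows from the angular derivative of \eqref{flat}. The second holds because $(W-1)y$ is the convolution of $Ly$ with a Schwartz function. The third holds because $|\nabla\rho|\le\rho/r$ and $\nabla\rho$ is supported in $\{2R_1\le r\le R_2/2\}$.

We also have $L(\rho^2y)=\rho^2Ly+2Gy_r+\frac12(\Delta\rho^2)y$, where $G=\vartheta\rho^2/r$. It follows that
\begin{equation}\label{energy}
(\kappa-o(1))\mathcal K+(1-o(1))\mathcal V+2\kappa\int Gy_rLy\le C\eps^{4/3}+o(1)\mathcal H ,
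\end{equation}
up to a term that vanishes as $\delta\to0$. Apart from $\mathcal K$ and $\mathcal V$, the integrals here are over compact sets. By Fatou's lemma, \eqref{energy} and the bound on $\rho(b-y)$ hold for $\delta=0$, with $\mathcal K$ and $\mathcal V$ finite. We now return to $\delta=0$.

For one half of the cross term we complete the square:
\[
(1-\nu)\mathcal K+\int Gy_rLy\ge-\int\frac{\vartheta^2\rho^2}{4r^2}\,y_r^2-C\nu\mathcal H .
\]
For the other half we use Rellich's identity
\[
2\int Gy_rLy=\int\Big(-G'y_r^2-\frac Gr\,y_\perp^2+\frac12\Big(G'+\frac Gr\Big)(|\nabla y|^2-y^2)\Big),
\]
in which $G'=(2\vartheta^2-\vartheta+r\vartheta')\rho^2/r^2$. For $F=G'$ or $F=G/r$,
\[
\int F(|\nabla y|^2-y^2)=-\int(2FyLy+y\nabla F\cdot\nabla y)=o(1)(\mathcal K+\mathcal H).
\]
The main terms add up to $-\int\rho^2r^{-2}\big((\frac54\vartheta^2-\frac12\vartheta)y_r^2+\frac12\vartheta y_\perp^2\big)$. Since $\vartheta\le1$, this is at least $-\frac34\int(G/r)|\nabla y|^2$. Hence
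\[
\mathcal K+2\int Gy_rLy\ge(\nu-o(1))\mathcal K-\big(\tfrac38\beta+C\nu\big)\mathcal H .
\]
On the other hand, \eqref{hardy} and the bound on $\rho(b-y)$ give
\[
(1-\nu)\mathcal V\ge\big(\tfrac38\kappa-C\nu\big)\mathcal H-o(1)\mathcal K-C\eps^{4/3}.
\]
We insert both inequalities in \eqref{energy}. The resulting coefficient of $\mathcal H$ is at least $\frac38\kappa(1-\beta)-C\nu$, where $C$ does not depend on $\nu$. Choosing $\nu$ small, and then $\eps$ small, proves \eqref{agmon}.

For $r\ge R_2/100$ we have $\rho\gtrsim(R_2/R_1)^\beta$. Also $\eps^{4/3}R_1^{2\beta}=o(1)$, since $\beta(1+7\lambda)<1$. Taking $R_2=S_{j+1}/100$ gives $\int_{r>R_2}v^2b^2=o(1)S_{j+1}^{-2\beta}$. Together with \eqref{KO}, this is \eqref{H1} for $j+1$. The induction is complete.

\medskip\noindent\emph{Step 4: conclusion.}
Let $|x|=R\ge1/(2\eps)$ with $x\in Z_j$, and put $N=N_j$. Let $z$ be $v^\sharp$ times a radial cut-off at scale $R$, equal to $1$ on $|x|=R$. By \eqref{agmon} with $R_2=8R$,
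\[
R^{-1}\|\partial_\theta z\|_2+\|L\partial_\theta z\|_2\lesssim R^{-\beta}.
\]
Hankel inversion in each angular mode and the Cauchy--Schwarz inequality give
\[
|z-z_N|^2(x)\lesssim R^{-2\beta}\int_0^\infty\sum_n\frac{J_n(kR)^2}{\max(N,|n|)^2}\;\frac{k\,dk}{R^{-2}+(k^2-1)^2}.
\]
We use $\sum_nJ_n^2=1$ and the stationary phase bound $|J_n(u)|\lesssim u^{-1/2}$ for $|n|\le u/2$. The sum is then at most $N^{-2}$ for all $k$, and it is $O(1/(NR))$ for $\frac12\le k\le2$. Thus $|z-z_N|(x)\lesssim R^{-\beta}N^{-1/2}\lesssim R^{-1.1}$. With the bound on $v^\flat$, this shows that \eqref{profile} holds for $v$ itself.

By \eqref{phase}, $e^{i\varphi_j}$ converges uniformly to a continuous function, with error $O(S_j^{-\lambda/2})$. By \eqref{start}, the limit is $e^{-i\pi/4}\hat I/|\hat I|+o(1)$. The identity $\hat I(-\xi)=\overline{\hat I(\xi)}$ shows that the winding number of $\hat I$ on $\T$ equals its opposite, so it is zero. The limit is therefore $e^{i\varphi_\eps}$ for a continuous real function $\varphi_\eps$. Outside the support of $I$ we have $a=v+O(v^3)$. This proves the expansion, with $\eta=\lambda/3$.

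Finally, $\nabla a=\mu_c\nabla\omega*v+\nabla J$ outside the support of $I$. Inserting the expansion of $v$ and using $\mu_c\hat\omega(1)=1$, we get
\[
r\,\partial_ra=-\sqrt{\kappa/\gamma}\,\sin(r+\varphi_\eps(\theta))+o(1)\qquad(r\to\infty),
\]
uniformly in $\theta$. On each ray, the distant zeroes of $a$ are therefore simple, and there is exactly one near each zero of $\cos(r+\varphi_\eps(\theta))$. By the implicit function theorem they form smooth closed curves.
\end{proof}

\section{Examples}

The hypothesis of Theorem~\ref{t:rings} holds on an open and dense set of bounded stimuli supported in any given disc. Openness is clear. For density, centre the disc at the origin and perturb $I$ by stimuli whose Fourier transforms on $\T$ are $1$, $i\cos\theta$ and $i\sin\theta$. By Sard's theorem, almost every such perturbation of the curve $\hat I(\T)$ avoids $0$. The hypothesis also holds for \emph{every} non-zero $I\ge0$ supported in a disc of radius less than a quarter of the critical wavelength, because then $\re\hat I>0$ on $\T$ after centring.

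Let $f=\tanh$, and let $\omega$ be the difference of two normalized Gaussians with standard deviations $\sigma_1<\sigma_2$ and critical wavenumber $q_c$. In the original units, $\gamma=1/3$ and $\kappa=\sigma_1^2\sigma_2^2q_c^2/2$. The rings of Theorem~\ref{t:rings} are then
\[
\sqrt{3/2}\;\sigma_1\sigma_2q_c\;\frac{\cos(q_cr+\varphi_\eps(\theta))}r .
\]

For the luminous fan $I=1_{r<R}(1+\cos n\theta)$ we have
\[
\hat I(\theta)=2\pi RJ_1(R)+2\pi(-i)^n\cos(n\theta)\int_0^RJ_n(r)\,r\,dr .
\]
If $J_1(R)\neq0$ and $n$ is large, Theorem~\ref{t:rings} applies. A faint fan in the cortical plane is then surrounded by rings, which is the qualitative response reported in \cite{BT}. For the fan without its mean luminance, suppose that the last integral is non-zero. Theorem~\ref{t:select} then gives, at threshold, a density proportional to the real cube root of $\cos n\theta$. Higher angular harmonics are thus present at leading order, however weak the stimulus.

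\section{Conclusions}

We have connected the input-output description of sensory induced hallucinations with the theory of spontaneous ones, on the whole plane and without a lattice. Near threshold, a weak localized stimulus selects a spontaneous pattern through \eqref{state}. At threshold, a generic weak stimulus induces rings of asymptotic amplitude $\sqrt{\kappa/\gamma}/r$. By \eqref{KO}, no compactly supported stimulus, however strong, can exceed this order of magnitude in the $L^4$ mean.

Our results concern stationary states, in cortical coordinates, for $\mu\le\mu_c$. They do not cover the half-plane stimuli simulated in \cite{TPC}. The smallness of the contrast serves to start the induction in Theorem~\ref{t:rings}, and we expect that it can be removed.

\begin{conj}
Under (A1)--(A2), for a generic bounded stimulus $I$ of any size supported in a given disc, there is a continuous $\varphi$ such that $r\,\Psi_{\mu_c}(I)(r\theta)-\sqrt{\kappa/\gamma}\cos(r+\varphi(\theta))\to0$ as $r\to\infty$.
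\end{conj}

\end{document}
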